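\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\eproof}{\hfill\rule{2mm}{2mm}}
\newcommand{\one}{\mathbf{1}_N}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Structural Consensus in Directed Leader-Following Networks:
A Short Proof and a Corrected Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fang, Chen and Zamani stated gain conditions for consensus on a fixed directed
leader-following graph with a spanning tree, whose weights vary arbitrarily in
given positive intervals. This paper shows that their main theorem, on second
order agents, is false as stated: some gains allowed by their rule make a
two-agent network diverge. A corrected theorem is proved for the same graphs,
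intervals and control law, under two explicit inequalities on the gains. These
inequalities can always be met within the original rule. The proof is a one-step
estimate in a weighted maximum norm and uses neither eigenvalues nor products of
matrices. It also gives their first order theorem at full strength.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A multi-agent system (MAS) reaches consensus when local exchanges drive all of
its agents to a common trajectory. For first order agents with time-varying
couplings, the classical proofs study products of stochastic matrices; see, e.g.,
\cite{JLM,RB}. Second order agents are commonly treated after a change of
variables that mixes position and velocity; see \cite{LJ,QGZ,LXRW}.

Time-varying couplings also arise by design. In consensus protocols based on
Paillier encryption \cite{Paillier}, the weights are redrawn at each step to mask
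the agents' states \cite{RGW,FZC}. Fang, Chen and Zamani \cite{FCZ} brought this
approach to directed leader-following networks. They require convergence for
every weight sequence in prescribed intervals, a property they call structural
consensus. Their Theorem~1 gives a step size condition for first order agents.
Their main result, Theorem~2, selects the gains of second order agents from
bounds on the Laplacian spectrum.

Both proofs in \cite{FCZ} infer that a product of matrices tends to zero because
the spectral radii of its factors are uniformly below one. This inference is
invalid in general \cite{Liberzon}, and in the second order case its conclusion
fails as well. \emph{The main theorem of \cite{FCZ} therefore cannot be proved
for all the gains it allows.} For the graphs and weight intervals of \cite{FCZ},
we prove the following.
\begin{itemize}
\item The first order theorem holds exactly as stated
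(Theorem~\ref{th-first}).
\item The second order conclusion holds under two explicit inequalities on the
gains (Theorem~\ref{th-second}). On every such network, some gains allowed by the
original rule satisfy them (Corollary~\ref{co-rule}).
\item On a network of two agents, other gains allowed by that rule lead to
divergence, however narrow the weight interval is
(Proposition~\ref{pr-counter}).
\end{itemize}

The closest earlier convergence analysis known to us is that of Shi, Zheng, Shao
and Cheng \cite{SZSC}. It treats second order tracking of a moving leader in
broader settings, including signed and switching networks, by estimating products
of sub-stochastic and super-stochastic matrices through compositions of edge
sets. We do not claim that the possibility of such tracking is new. The
simplification here is that one explicit norm decreases at every step, so time
windows, matrix products and graph compositions are not needed. The spectral
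lemmas of \cite{FCZ}, and the stability criterion of \cite{XW} behind them, are
not needed either. The convergence proofs invoke no outside result.

Our ingredients have known origins. Maximum norms weighted by the distance to an
absorbing state come from dynamic programming; see Tseng \cite{Tseng} and
\cite{BT}. The change of variables is of the kind mentioned above. The
counterexample is a case of parametric resonance, which was identified as an
obstacle to second order consensus by Baumann, Sokolov and Tyloo \cite{BST}.

Section~\ref{sec-problem} fixes the model and recalls the gain rule of
\cite{FCZ}. Section~\ref{sec-consensus} contains the proofs and the
counterexample. Section~\ref{sec-crypto} draws the consequences for an idealized
version of the encrypted protocol. A worked example is given in
Section~\ref{sec-example} and a summary in Section~\ref{sec-conclusion}.

\section{Problem Formulation}\label{sec-problem}

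The setting is that of \cite{FCZ}. A fixed directed graph without self-loops has
nodes $1,\dots,N$, $N\ge2$, and $\mathbb{N}_i$ is the set of nodes with an edge
to $i$. Throughout the paper, the graph is leader-following and contains a
spanning tree. That is, $\mathbb{N}_1=\emptyset$ and every node can be reached
from the leader, node $1$.

At time $k=0,1,\dots$, the edge from $j\in\mathbb{N}_i$ to $i$ has weight
$a_{ij}[k]$. Fix $\delta$ with $0<\delta<a_{ij}[0]$ on every edge. The weights
are called \emph{admissible} if
\begin{equation}\label{eq-adm}
|a_{ij}[k]-a_{ij}[0]|\le\delta \quad\text{on every edge and for every } k.
\end{equation}
The Laplacian $L[k]$ acts by
$(L[k]y)_i=\sum_{j\in\mathbb{N}_i}a_{ij}[k](y_i-y_j)$. Its first row is zero, and
it annihilates the all-ones vector $\one$. The first order MAS is
\begin{equation}\label{eq-first}
x[k+1]=(I-\epsilon L[k])x[k],
\end{equation}
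and the second order MAS is
\begin{equation}\label{eq-second}
\begin{aligned}
p[k+1]&=p[k]+v[k],\\
v[k+1]&=v[k]-L[k](\gamma_1p[k]+\gamma_2v[k]),
\end{aligned}
\end{equation}
where $x,p,v\in\mathbb{R}^N$ and $\epsilon,\gamma_1,\gamma_2>0$.

\begin{definition}
The MAS achieves structural consensus if, for all initial states and all
admissible weights, the difference between each agent's state and the leader's
state tends to zero.
\end{definition}

This is equivalent to Definition~1 of \cite{FCZ}, in which the common trajectory
can always be taken to be the leader's.

Let $d_i$ be the length of a shortest directed path from node $1$ to node $i$,
and let $D=\max_id_i$. Our conditions use the constants
\begin{equation}\label{eq-const}
\begin{gathered}
b=\min_{i,\;j\in\mathbb{N}_i}(a_{ij}[0]-\delta),\qquad
\Delta=\max_i\sum_{j\in\mathbb{N}_i}(a_{ij}[0]+\delta),\\
q=\frac{b}{2\Delta},\qquad \eta=\Delta q^{D}.
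\end{gathered}
\end{equation}
Note that $0<q<1$ and $0<\eta<\Delta$.

For comparison, we recall how Lemmas~1 and~2 of \cite{FCZ} select the second
order gains. Take $r_{\min},r_{\max}>0$ and $\theta_{\max}\in(0,\pi/2)$ such that
every nonzero eigenvalue of every admissible Laplacian has modulus in
$[r_{\min},r_{\max}]$ and argument in $[-\theta_{\max},\theta_{\max}]$. Take
$\varrho\in(0,1)$ and $\kappa$ with
\begin{equation}\label{eq-rule1}
\frac{1-\sqrt{1-\varrho}}{r_{\min}}<\kappa<
\frac{1+\sqrt{1-\varrho}}{r_{\max}}\cos\theta_{\max},
\end{equation}
and define $\rho>1$ and the gains by
\begin{equation}\label{eq-rule2}
\frac{2\rho-1}{(\rho-1)^2}=\varrho\cot\theta_{\max},\qquad
\gamma_1=\frac{2\kappa}{2\rho-1},\qquad \gamma_2=\rho\gamma_1.
\end{equation}
We call this the \emph{spectral rule}. Theorem~2 of \cite{FCZ} asserts that gains
so selected give structural consensus.

\section{Structural Consensus}\label{sec-consensus}

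Errors relative to the leader lie in the space $Y=\{y\in\mathbb{R}^N:y_1=0\}$,
which $L[k]$ maps into itself. We equip $Y$ with the norm
\[
\|y\|=\max_{i\ge2}\frac{|y_i|}{w_i},\qquad w_i=1-q^{d_i}.
\]
Here $w_1=0$ and $0<w_i<1$ for $i\ge2$. One lemma serves both types of dynamics.

\begin{lemma}\label{le-norm}
For admissible weights, $0<h<1/\Delta$ and $y\in Y$,
\[
\|(I-hL[k])y\|\le(1-h\eta)\|y\|.
\]
\end{lemma}

\noindent{\it Proof:}
Each node $i\ge2$ has a neighbor $j\in\mathbb{N}_i$ with $d_j=d_i-1$. Since
$b=2\Delta q$,
\[
(L[k]w)_i=\sum_{j\in\mathbb{N}_i}a_{ij}[k](q^{d_j}-q^{d_i})
\ge bq^{d_i-1}-\Delta q^{d_i}=\Delta q^{d_i}\ge\eta w_i.
\]
The matrix $S=I-hL[k]$ has nonnegative entries because $h\Delta<1$. Hence,
entrywise, $|Sy|\le S|y|\le\|y\|\,Sw\le(1-h\eta)\|y\|\,w$.
\eproof

\subsection{First order Dynamics}

The next statement is Theorem~1 of \cite{FCZ}, whose bound on $\epsilon$ is
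exactly $1/\Delta$.

\begin{theorem}\label{th-first}
On a leader-following graph with a spanning tree, the MAS \eqref{eq-first}
achieves structural consensus whenever $0<\epsilon<1/\Delta$.
\end{theorem}

\noindent{\it Proof:}
The error $\tilde x=x-x_1\one\in Y$ also satisfies \eqref{eq-first}. By
Lemma~\ref{le-norm}, $\|\tilde x[k]\|\le(1-\epsilon\eta)^k\|\tilde x[0]\|\to0$.
\eproof

\begin{remark}
The norm is adapted to the graph. For $N>2$, no single submultiplicative
consensus seminorm makes all stochastic matrices with positive diagonal and a
spanning tree contractive \cite{OM}. Structural consensus keeps the graph fixed,
and Lemma~\ref{le-norm} takes advantage of this.
\end{remark}

\subsection{Second order Dynamics}

We now prove the corrected main theorem and then compare it with the spectral
rule.

\begin{theorem}\label{th-second}
On a leader-following graph with a spanning tree, the MAS \eqref{eq-second}
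achieves structural consensus, at an exponential rate, whenever
\begin{equation}\label{eq-gain}
0<\gamma_2<\frac1\Delta,\qquad 0<\gamma_1<\frac{\eta\gamma_2^2}{2}.
\end{equation}
\end{theorem}

\noindent{\it Proof:}
Put $s=\gamma_1/\gamma_2$ and $\beta=\eta\gamma_2/(2s)$. By \eqref{eq-gain},
$0<s<1<\beta$. The errors $\tilde p=p-p_1\one$ and $\tilde v=v-v_1\one$ lie in
$Y$ and also satisfy \eqref{eq-second}. With $z=\tilde p+\tilde v/s$, these
equations read
\begin{align*}
\tilde p[k+1]&=(1-s)\tilde p[k]+sz[k],\\
z[k+1]&=(I-\gamma_2L[k])z[k]+s(z[k]-\tilde p[k]).
\end{align*}
Let $V=\beta\|\tilde p\|+\|z\|$. Lemma~\ref{le-norm} with $h=\gamma_2$, for which
$h\eta=2\beta s$, and the triangle inequality give
\begin{align*}
V[k+1]&\le(\beta-\beta s+s)\|\tilde p[k]\|+(\beta s+1-2\beta s+s)\|z[k]\|\\
&=V[k]-(\beta-1)s\,(\|\tilde p[k]\|+\|z[k]\|)\\
&\le(1-s+s/\beta)V[k].
\end{align*}
The factor $1-s+s/\beta$ lies in $(0,1)$. So $\tilde p$, $z$ and
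$\tilde v=s(z-\tilde p)$ tend to zero exponentially.
\eproof

\medskip
It follows that Theorem~2 of \cite{FCZ} is true if it is read as saying that a
suitable selection within the spectral rule succeeds.

\begin{corollary}\label{co-rule}
On a leader-following graph with a spanning tree, bounds
$r_{\min},r_{\max},\theta_{\max}$ as in the spectral rule exist. Fix any such
bounds and any
\[
0<\kappa<\min\{1/\Delta,\;2\cos\theta_{\max}/r_{\max}\}.
\]
Then, for all sufficiently small $\varrho>0$, condition \eqref{eq-rule1} holds
and the gains \eqref{eq-rule2} satisfy \eqref{eq-gain}. They therefore give
structural consensus.
\end{corollary}

\noindent{\it Proof:}
An eigenvector of $L[k]$ for an eigenvalue $\mu\ne0$ has first entry zero, and
the proof of Lemma~\ref{le-norm} applies to complex vectors too. With
$h=1/(2\Delta)$ it gives $|1-h\mu|\le1-h\eta$. This disc is a compact subset of
the open right half-plane, so the bounds exist.

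As $\varrho\to0$, the two ends of \eqref{eq-rule1} tend to $0$ and
$2\cos\theta_{\max}/r_{\max}$. Also $\rho\to\infty$, so $\gamma_1\to0$ and
$\gamma_2\to\kappa$. Thus \eqref{eq-rule1} and \eqref{eq-gain} both hold for
small $\varrho$.
\eproof

\medskip
An arbitrary selection within the rule, however, need not succeed.

\begin{proposition}\label{pr-counter}
Let $N=2$, $a_{21}[0]=1$ and $0<\delta<1$, and take the exact bounds
$r_{\min}=1-\delta$, $r_{\max}=1+\delta$. For every sufficiently small
$\theta_{\max}>0$, the spectral rule allows gains for which the tracking error of
\eqref{eq-second} is unbounded for some initial state and some admissible
weights.
\end{proposition}

\noindent{\it Proof:}
The only nonzero eigenvalue of $L[k]$ is $a_{21}[k]$, so every
$\theta_{\max}\in(0,\pi/2)$ is a valid bound. Fix $0<\varrho<1-\delta^2$, define
$\rho$ by \eqref{eq-rule2}, and take $\kappa=2-1/\rho$. Then $\gamma_1=2/\rho$
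and $\gamma_2=2$. As $\theta_{\max}\to0$, we have $\rho\to1$, $\kappa\to1$ and
$\gamma_1\to2$. Since $\sqrt{1-\varrho}>\delta$,
\[
\frac{1-\sqrt{1-\varrho}}{1-\delta}<1<\frac{1+\sqrt{1-\varrho}}{1+\delta},
\]
so \eqref{eq-rule1} holds for small $\theta_{\max}$.

The error $e=(p_2-p_1,\,v_2-v_1)^{\mathsf T}$ obeys $e[k+1]=M(a_{21}[k])e[k]$,
where
\[
M(a)=\begin{pmatrix}1&1\\-\gamma_1a&1-2a\end{pmatrix},\qquad
\det M(a)=1-(2-\gamma_1)a.
\]
The matrix $P=M(1+\delta)M(1-\delta)$ has trace $2-2\gamma_1-4\delta^2$. As
$\gamma_1\to2$, we have $\det M(a)\to1$ and hence
\[
\det(I+P)=1+\operatorname{tr}P+\det P\;\longrightarrow\;-4\delta^2<0.
\]
So, for small $\theta_{\max}$, the matrix $M(1)$ is invertible and $P$ has a real
eigenvalue $\lambda<-1$, with a real eigenvector $\xi$. Choose
$e[0]=M(1)^{-1}\xi$ and $a_{21}[k]=1+(-1)^k\delta$ for $k\ge1$. Then
$e[2m+1]=\lambda^m\xi$ for all $m\ge0$, which is unbounded.
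\eproof

\begin{remark}\label{re-open}
The inequality $\det(I+P)<0$ is strict, so divergence persists when the amplitude
of the alternation is slightly below $\delta$. Making \eqref{eq-adm} strict
therefore does not rescue the original statement.
\end{remark}

\begin{remark}
Condition \eqref{eq-gain} is only sufficient. It can be conservative, since
$\eta$ decreases exponentially with $D$. We do not determine exactly which gains
of the spectral rule succeed.
\end{remark}

\section{Cryptographic Implementation}\label{sec-crypto}

Theorems~3 and~4 of \cite{FCZ} combine the consensus statements with a privacy
claim. We record here what can be proved for that combination.

Put $y_i=\epsilon x_i$ for first order agents and $y_i=\gamma_1p_i+\gamma_2v_i$
for second order agents. The input of agent $i$ is the sum of the messages
\[
u_{ij}[k]=a_{ij}[k](y_j[k]-y_i[k]),\qquad j\in\mathbb{N}_i.
\]
In Algorithms~1 and~2 of \cite{FCZ}, agent $i$ encrypts its negated state under
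its own Paillier key. Agent $j$ uses the homomorphic property to return an
encryption of $u_{ij}[k]$, up to a public factor. The weights $a_{ij}[k]$,
$k\ge0$, are known to $j$ alone and satisfy \eqref{eq-adm} strictly.

We make the following idealizations, which are implicit in \cite{FCZ}. Arithmetic
is exact. Agents follow the protocol and do not collude. A ciphertext reveals
only its plaintext to the key holder and nothing to anyone else, so eavesdroppers
learn nothing by assumption. The \emph{record} of an agent thus consists of its
own states, the weights it generates and the messages it decrypts.

\begin{theorem}\label{th-privacy}
In this idealized model, assume the hypotheses of Theorem~\ref{th-first} or
Theorem~\ref{th-second}. Then the protocol achieves structural consensus.
Moreover, let $A\ne B$ be agents, let $K$ be finite, and suppose that
$u_{Aj}[k]\ne0$ for all $j\in\mathbb{N}_A$ and $k\le K$. Then every initial state
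of $B$ close enough to the true one occurs in a run that satisfies the same
hypotheses and gives $A$ the same record up to time $K$.
\end{theorem}

\noindent{\it Proof:}
The protocol computes the inputs of \eqref{eq-first} or \eqref{eq-second}
exactly, which gives consensus. Now perturb the initial state of $B$, hold the
trajectory of $A$ fixed, and update all other agents with their original weights.
The resulting values $y'_j[k]$, $k\le K$, depend continuously on the
perturbation. For a small perturbation, the weights
\[
a'_{Aj}[k]=\frac{u_{Aj}[k]}{y'_j[k]-y_A[k]},\qquad j\in\mathbb{N}_A,\;k\le K,
\]
are therefore well defined and close to $a_{Aj}[k]$. They reproduce the messages
of $A$, and hence its trajectory. Up to time $K$, the hypotheses are finitely
many strict inequalities between continuous functions of the weights, so they
persist. After time $K$, give each edge its time-zero weight in the new run.
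\eproof

\begin{remark}
Neither the nonzero messages nor the finite horizon can be omitted. For first
order agents, $u_{AB}[0]=0$ tells $A$ that $x_B[0]=x_A[0]$, and an infinite
record reveals the leader's initial state as $\lim_kx_A[k]$. We therefore do not
assert the unconditional privacy stated in \cite{FCZ}. The consensus claim in
Theorem~4 of \cite{FCZ} also needs the correction of
Section~\ref{sec-consensus}, by Remark~\ref{re-open}.
\end{remark}

\section{Numerical Example}\label{sec-example}

The following computations can be checked by hand. Take one leader and one
follower with $a_{21}[0]=1$ and $\delta=0.5$. Use $r_{\min}=0.5$, $r_{\max}=1.5$
and $\cot\theta_{\max}=100$.

First let $\varrho=0.24$. Condition \eqref{eq-rule1} reads
$0.256\ldots<\kappa<1.247\ldots$, and $\kappa=1.2$ gives $\rho=1.25$,
$\gamma_1=1.6$ and $\gamma_2=2$. For each $a\in[0.5,1.5]$, the matrix $M(a)$ has
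trace in $[-1,1]$ and determinant in $[0.4,0.8]$. Its eigenvalues are thus
nonreal, with modulus at most $\sqrt{0.8}$, so the conclusion of Lemma~2 of
\cite{FCZ} holds. Nevertheless,
\[
M(1.5)M(0.5)=
\begin{pmatrix}1&1\\-2.4&-2\end{pmatrix}
\begin{pmatrix}1&1\\-0.8&0\end{pmatrix}
=\begin{pmatrix}0.2&1\\-0.8&-2.4\end{pmatrix}
\]
has the eigenvalue $-1.1-\sqrt{0.89}\approx-2.04$. Under alternating weights, an
error along its eigenvector more than doubles every two steps.

Next let $\varrho=39/36100$ and $\kappa=0.585$, which also satisfy
\eqref{eq-rule1}. They give $\rho=20$, $\gamma_1=0.03$ and $\gamma_2=0.6$. Here
$\Delta=1.5$ and $\eta=0.25$, so \eqref{eq-gain} holds. The proof of
Theorem~\ref{th-second} gives $V[k+1]\le\frac{59}{60}V[k]$ for all admissible
weights.

\section{Conclusion}\label{sec-conclusion}

On a directed leader-following graph with a spanning tree, one weighted maximum
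norm handles structural consensus for both first and second order agents. It
gives the first order theorem of \cite{FCZ} unchanged. The second order theorem
of \cite{FCZ} is false for an arbitrary selection within its gain rule. It holds
under the inequalities \eqref{eq-gain}, which some selection within that rule
always satisfies.

\begin{thebibliography}{99}

\bibitem{JLM}
A.~Jadbabaie, J.~Lin, A.~S. Morse, Coordination of groups of mobile autonomous
agents using nearest neighbor rules, IEEE Transactions on Automatic Control 48
(2003) 988--1001.

\bibitem{RB}
W.~Ren, R.~W. Beard, Consensus seeking in multiagent systems under dynamically
changing interaction topologies, IEEE Transactions on Automatic Control 50 (2005)
655--661.

\bibitem{LJ}
P.~Lin, Y.~Jia, Consensus of second-order discrete-time multi-agent systems with
nonuniform time-delays and dynamically changing topologies, Automatica 45 (2009)
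2154--2158.

\bibitem{QGZ}
J.~Qin, H.~Gao, W.~X. Zheng, Consensus strategy for a class of multi-agents with
discrete second-order dynamics, International Journal of Robust and Nonlinear
Control 22 (2012) 437--452.

\bibitem{LXRW}
K.~Liu, G.~Xie, W.~Ren, L.~Wang, Consensus for multi-agent systems with inherent
nonlinear dynamics under directed topologies, Systems \& Control Letters 62
(2013) 152--162.

\bibitem{Paillier}
P.~Paillier, Public-key cryptosystems based on composite degree residuosity
classes, in: Advances in Cryptology, EUROCRYPT '99, Springer, 1999, pp.~223--238.

\bibitem{RGW}
M.~Ruan, H.~Gao, Y.~Wang, Secure and privacy-preserving consensus, IEEE
Transactions on Automatic Control 64 (2019) 4035--4049.

\bibitem{FZC}
W.~Fang, M.~Zamani, Z.~Chen, Secure and privacy preserving consensus for
second-order systems based on Paillier encryption, arXiv:1805.01065 (2018).

\bibitem{FCZ}
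W.~Fang, Z.~Chen, M.~Zamani, Structural consensus in networks with directed
topologies and its cryptographic implementation, arXiv:2201.06747 (2022).

\bibitem{Liberzon}
D.~Liberzon, Switching in Systems and Control, Birkh\"auser, Boston, 2003.

\bibitem{SZSC}
L.~Shi, W.~X. Zheng, J.~Shao, Y.~Cheng, Sub/super-stochastic matrix with
applications to bipartite tracking control over signed networks,
arXiv:2004.01867 (2020).

\bibitem{XW}
D.~Xie, S.~Wang, Consensus of second-order discrete-time multi-agent systems with
fixed topology, Journal of Mathematical Analysis and Applications 387 (2012)
8--16.

\bibitem{Tseng}
P.~Tseng, Solving $H$-horizon, stationary Markov decision problems in time
proportional to $\log(H)$, Operations Research Letters 9 (1990) 287--297.

\bibitem{BT}
D.~P. Bertsekas, J.~N. Tsitsiklis, Parallel and Distributed Computation:
Numerical Methods, Prentice-Hall, 1989.

\bibitem{BST}
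F.~Baumann, I.~M. Sokolov, M.~Tyloo, Periodic coupling inhibits second-order
consensus on networks, arXiv:2008.08163 (2020).

\bibitem{OM}
R.~Ofir, A.~S. Morse, On determining the convergence rate of an infinite product
of stochastic matrices, arXiv:2607.03623 (2026).

\end{thebibliography}

\end{document}
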